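# Learning a concept while forgetting its examples: sharp dataset thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine receives $M$ blurred copies, of quality $r$, of a random archetype with $N$ binary entries. Agliari, Alemanno, Barra and De Marzo found that shallow networks come closer to the archetype than to the examples once $M>(1+r)/r$, and read this crossover as the point where the examples are forgotten. We determine how much any machine can forget while it learns. Require that, given the archetype, the output be independent of every set of $k$ examples. We prove that, as $k\to\infty$ and uniformly in $0<r<1$, the best attainable overlap with the archetype jumps from $0$ to $1$ at $M=k/\kappa(r)$. Here $\kappa(r)=1-\sqrt{1-r^2}$ for $r\le 1/\sqrt2$ and $\kappa(r)=1-1/(2r)$ otherwise. We then require only that the information kept about $k=\tau M$ examples tend to zero. For $N\to\infty$, $r\to0$ and $Mr^2\to\infty$, the transition occurs at $Mr^2=2\min\{k,\ \sqrt{1-\tau^2}\,\log N/\operatorname{arcosh}(1/\tau)\}$. The lower bounds hold for every architecture and learning rule. They are attained by a shallow rule that knows $r$ and the class labels.

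---

A Hebbian network that is shown enough corrupted copies of a pattern ends up retrieving the pattern itself [1]. Agliari, Alemanno, Barra and De Marzo [2] studied this effect in Hopfield networks and restricted Boltzmann machines (RBMs) trained on $M$ examples of quality $r$ per archetype. Through replica-symmetric calculations and simulations, they found that the overlap $\bar m$ with the archetype exceeds the overlap $\bar n$ with the examples beyond $M_\times=(1+r)/r$, and that stability of the archetypes at finite load takes $M\sim r^{-4}$. In their interpretation, a network beyond $M_\times$ has formed a concept and forgotten the examples. Later work has examined generalization for other learning rules and energy functions [3–6], one model at a time.

Two questions concern all models at once. Can a better machine lower $M_\times$? And how much of its training set can a machine forget and still learn? The first has a short answer. The second leads to two sharp transitions, which are the main results of this paper.

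Our measure of memory is the conditional mutual information of Brown et al. [7] and of Feldman, Kornowski and Lyu [8], who bound it from below for the whole training set in certain classification tasks. We apply it to subsets of the training set. Tracing a single example through its correlation with the output is the idea behind fingerprinting arguments [9]. Two works are closest to exact forgetting. Rassouli, Rosas and Gündüz [10] use linear programming to build outputs that are informative about a latent variable and unconditionally independent of each single sample. Arpe and Mossel [11] limit the number of biases at which the low-order correlations of a Boolean function can vanish. Their root-counting argument, applied to the biases $\pm r$, shows that forgetting $k$ examples with nonzero overlap requires $M\ge2k+1$. That bound does not see the quality of the data, and we find that it gives the threshold only as $r\to1$. To our knowledge, neither threshold below was known.

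The proofs draw on three existing ideas: duality between bounded independence and polynomial approximation [12], the solution of such linear programs by complex analysis [13], and the potential theory of weighted polynomials [14, 15].

The paper is organized as follows. Sec. A sets up the problem and settles the question about $M_\times$. Sec. B presents the two thresholds, first for datasets of any size and quality and then for large datasets of poor quality. Complete proofs are in the Supplementary Information.

## Results

### A. The crossover size for arbitrary learners

We use the dataset of [2]. Fix one archetype $\boldsymbol\xi$, uniform in $\{-1,1\}^N$. Its examples are
$$\eta_i^a=\xi_i\chi_i^a,\qquad a=1,\dots,M,$$
where the $\chi_i^a$ are independent signs of mean $r\in(0,1)$, independent of $\boldsymbol\xi$.

A *learner* is any randomized map from these examples to a configuration $\boldsymbol\sigma\in\{-1,1\}^N$. It may depend on $r$. The examples of the other $K-1$ archetypes are independent of this class, so they can be counted as part of the learner's randomness. A Hopfield network relaxed from a training example is therefore a learner, and so is a trained RBM with a clamped hidden layer. As in [2], we set
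$$\bar m=\frac1N\sum_i\mathbb E[\xi_i\sigma_i],\qquad \bar n=\frac1{NM}\sum_{i,a}\mathbb E[\eta_i^a\sigma_i].$$

Both overlaps are determined by the *response* of the learner,
$$f(s)=\frac1N\sum_i\mathbb E\Big[\xi_i\sigma_i\,\Big|\,\sum_a\chi_i^a=s\Big].\tag{1}$$
The response is odd and takes values in $[-1,1]$. Every such function is the response of a *site rule*, which draws the $\sigma_i$ independently with means $f(\sum_a\eta_i^a)$. This is a single layer of neurons with transfer function $f$.

The linear rule $f(s)=s/M$ has $\bar m>\bar n$ exactly when $M>1+1/r$, which is the value found in [2]. Every learner that does not contradict the majority on average, meaning $f(s)\ge0$ for $s>0$, needs $M>1/r$. Within this class, $M_\times$ can be improved by at most one example. Outside it, three examples suffice for every $r$, although with an overlap of order $r^3$ (Corollary 1).

Crossing $M_\times$ does not mean that the examples are forgotten, because a fresh example has mean overlap only $r\bar m$ with the output. To measure what is remembered, define, for $1\le k\le M$,
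$$\mathcal I_k=\binom Mk^{-1}\sum_{|A|=k}I\big(\boldsymbol\sigma;(\boldsymbol\eta^a)_{a\in A}\,\big|\,\boldsymbol\xi\big).\tag{2}$$
This is the information, in nats, that the output holds about the noise in $k$ examples. We say that the learner *forgets $k$ examples* if $\mathcal I_k=0$. In that case, an observer who knows $\boldsymbol\sigma$ and $\boldsymbol\xi$ cannot distinguish any given $k$ training examples from $k$ fresh ones.

Every learner satisfies
$$\mathcal I_1\ge\frac{N(\bar n-r\bar m)^2}{2(1-r^2)},\tag{3}$$
and a nondecreasing response with $\bar m>0$ has $\bar n>r\bar m$. So the linear rule and the majority vote keep an extensive memory of each example at every fixed $M$. Forgetting requires a non-monotone response.

### B. Analytical results

#### 1. Finite dataset size

Let $m^*(M,k,r)$ be the largest overlap $\bar m$ among learners that forget $k$ examples. It does not depend on $N$ or on the load, and a site rule attains it. Define
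$$\kappa(r)=\begin{cases}1-\sqrt{1-r^2},& r\le1/\sqrt2,\\[2pt] 1-\dfrac1{2r},& r\ge1/\sqrt2.\end{cases}\tag{4}$$
Theorem 1 states that, for all $0<r<1$, $1\le k\le M$ and $0<\delta\le1/2$,
$$\begin{aligned}m^*(M,k,r)&\ge1-\varepsilon&&\text{if }k\le(1-\delta)\,\kappa(r)M,\\ m^*(M,k,r)&\le\varepsilon&&\text{if }k\ge(1+\delta)\,\kappa(r)M,\end{aligned}\qquad\qquad\varepsilon=Ck^6e^{-\delta^2k/64},\tag{5}$$
where $C$ is an absolute constant.

For large $k$, the critical dataset size is therefore $k/\kappa(r)$. It is close to $2k/r^2$ for poor examples and to $2k$ for nearly perfect ones. For instance, with a large dataset of quality $r=1/2$, a machine can learn the archetype almost perfectly while being exactly independent of any $13\%$ of the examples. If it must be independent of any $14\%$, it learns almost nothing.

At fixed $M,k,r$, as in the thermodynamic limit of [2], exact independence is no more demanding than sub-extensive memory. Any learner with $\bar m>m^*$ satisfies
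$$\mathcal I_k\ge c(M,k,r)\,N\,(\bar m-m^*)^2,\qquad c(M,k,r)>0.\tag{6}$$

The mechanism is as follows. A learner that forgets $k$ examples is insensitive to any reweighting of their noise, even one with negative weights. When $k/M>\kappa(r)$, such a reweighting can make the vote $\sum_a\chi_i^a$ look unbiased, and an unbiased vote says nothing about $\xi_i$. When $k/M<\kappa(r)$, no reweighting moves appreciable mass across zero.

#### 2. Infinite dataset size

When $M$ grows with $N$, making $\mathcal I_k$ small can be cheaper than making it zero. We solve this problem for large datasets of poor quality, the regime in which [2] studies its phase transition. Let
$$N\to\infty,\qquad r\to0,\qquad Mr^2\to\infty,\tag{7}$$
with $1\le k\le M$ arbitrary, and put
$$\Theta=2\min\Big\{k,\ L\Big(\frac kM\Big)\log N\Big\},\qquad L(\tau)=\frac{\sqrt{1-\tau^2}}{\operatorname{arcosh}(1/\tau)},\qquad L(1)=1.\tag{8}$$
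Theorem 2 states that, for fixed $0<\delta<1$:

- If $Mr^2\ge(1+\delta)\Theta$, there are site rules with $\bar m\to1$ and $\mathcal I_k\to0$.
- If $Mr^2\le(1-\delta)\Theta$, any learner whose overlap stays above a positive constant has $\mathcal I_k\ge N^{\delta/3}$ eventually.

For $k=M$ the threshold is $Mr^2=2\log N$, beyond which the majority vote returns the archetype without errors with high probability. Thus a machine that must forget its whole dataset cannot learn even a small part of the archetype until it has enough data to learn all of it. Partial forgetting is strictly cheaper. Forgetting any half of the dataset takes $L(1/2)\approx0.66$ times as many examples, and forgetting any tenth takes $L(1/10)\approx0.33$ times as many.

## Conclusions

The crossover size of [2] is optimal, up to one example, among learners that follow the majority on average, but it does not mark the loss of the examples. Learning while exactly forgetting $k$ examples has its own threshold, $M=k/\kappa(r)$. The transition becomes abrupt as $k$ grows, and no choice of depth, width or training rule lowers it. In the limit (7), formula (8) gives the threshold for approximate forgetting of every fraction of the dataset.

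The results have two limitations. They rely on independent noise of a single quality, and the optimal rules are tuned to that quality. We have also not located the threshold for approximate forgetting when $r$ is fixed and $M$ is of order $\log N$.

---

# Supplementary Information

## Appendix A: Single-site approach

### 1. General setting and main definitions

Throughout, $b=\sqrt{1-r^2}$ and $h=\operatorname{artanh}r$. Under $\mathbb E_r$, the variables $\chi_1,\dots,\chi_M$ are independent signs of mean $r$. We write $S_k=\chi_1+\dots+\chi_k$ and $S=S_M$. The law of $S$ is $P_r$, so that $P_r(s)=b^Me^{hs}P_0(s)$.

**Definition 1.** Let $\mathcal F$ be the set of odd functions $f:\{-M,-M+2,\dots,M\}\to[-1,1]$. For $f\in\mathcal F$, let
$$v_k(f)=\operatorname{Var}_r\big(\mathbb E_r[f(S)\mid\chi_1,\dots,\chi_k]\big).$$

**Proposition 1.** *The response $f$ of any learner belongs to $\mathcal F$, and*
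$$\bar m=\mathbb E_rf(S),\qquad\bar n=\tfrac1M\mathbb E_r[Sf(S)],\qquad\mathcal I_k\ge\tfrac N2\,v_k(f).\tag{A1}$$
*Conversely, the site rule built from $f\in\mathcal F$ has response $f$ and satisfies*
$$\mathcal I_k\le\frac{N\,v_k(f)}{1-\bar m^2}.\tag{A2}$$
*In particular, $m^*(M,k,r)=\max\{\mathbb E_rf(S):f\in\mathcal F,\ v_k(f)=0\}$.*

*Proof.* Write $\eta_i=(\eta_i^a)_a$ and $\chi_i=(\chi_i^a)_a$, and let $F_i(y)=\mathbb E[\sigma_i\mid\eta_i=y]$. The pair $(\xi_i,\chi_i)$ is independent of the other sites and of the learner's randomness. Hence
$$\mathbb E[\xi_i\sigma_i\mid\chi_i=x]=\tfrac12\big(F_i(x)-F_i(-x)\big).$$
Averaging this odd function over $i$ and over permutations of $x$ gives $f(\sum_ax_a)$. This proves that $f\in\mathcal F$, and it gives the formulas for $\bar m$ and $\bar n$.

Let $A$ be an ordered $k$-tuple of distinct examples. The noise is independent across sites and independent of $\boldsymbol\xi$, so
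$$I(\boldsymbol\sigma;\boldsymbol\eta^A\mid\boldsymbol\xi)=I(\boldsymbol\sigma,\boldsymbol\xi;\boldsymbol\chi^A)\ge\sum_iI(\xi_i\sigma_i;\chi_i^A).\tag{A3}$$
For a sign $Z$ and any variable $X$, Pinsker's inequality and the $\chi^2$ bound on relative entropy give
$$\tfrac12\operatorname{Var}\mathbb E[Z|X]\le I(Z;X)\le\frac{\operatorname{Var}\mathbb E[Z|X]}{1-(\mathbb EZ)^2}.$$
The average over $i$ and $A$ of the functions $x\mapsto\mathbb E[\xi_i\sigma_i\mid\chi_i^A=x]$ is the conditional expectation in Definition 1. Convexity of the variance now gives (A1).

For a site rule, the pairs $(\xi_i\sigma_i,\chi_i)$ are i.i.d. and independent of $\boldsymbol\xi$, because $f$ is odd. So (A3) is an equality, and (A2) follows. ∎

**Corollary 1.**

*(a) The site rule $f(s)=s/M$ has $\bar m>\bar n$ if and only if $M>(1+r)/r$.*

*(b) If a learner has $f(s)\ge0$ for all $s>0$ and $\bar m>\bar n$, then $M>1/r$.*

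*(c) For $M=3$ there is a site rule with $\mathcal I_1=0$, $\bar m=2r^3/(1+r^2)$ and $\bar n=r\bar m$.*

*(d) Inequality (3) holds. If $f$ is nondecreasing and $\bar m>0$, then $\bar n>r\bar m$.*

*Proof.* In (a), $\bar m=r$ and $\bar n=r^2+(1-r^2)/M$. For (b), write
$$\bar m-\bar n=\sum_{s>0}f(s)\big(P_r(s)+P_r(-s)\big)\Big(\tanh(hs)-\frac sM\Big)$$
and use $\tanh(hs)\le rs$ for $s\ge1$. For (c), take $f(S)=(r^2S-\chi_1\chi_2\chi_3)/(1+r^2)$. This lies in $\mathcal F$, and its conditional mean given $\chi_1$ is the constant $2r^3/(1+r^2)$. For (d), note that $\bar n-r\bar m=\operatorname{Cov}_r(f(S),\chi_1)=\operatorname{Cov}_r(f(S),S)/M$, so $v_1(f)=(\bar n-r\bar m)^2/b^2$. The covariance is positive when $f$ is nondecreasing and not constant. ∎

**Remark 1 (global sign).** A machine that outputs $\pm\boldsymbol\sigma$ with equal probability has $\bar m=0$, but it does not escape the lower bounds on $\mathcal I_k$. Multiply its output by the sign of $\sum_i\sigma_i\mathbb E[\xi_i\mid\eta_i]$. This adds at most $\log2$ to $\mathcal I_k$. Given the data and $\boldsymbol\sigma$, the overlap $m=\boldsymbol\xi\cdot\boldsymbol\sigma/N$ has variance at most $1/N$. The new learner therefore has $\bar m\ge\mathbb E|m|-N^{-1/2}$.

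**Remark 2 (many classes).** A site rule applied to each of $K$ classes produces $K$ independent uniform patterns. They can be stored by Hebb's rule or used as RBM weights, and such post-processing adds no information about the examples. If labels are missing, group together examples whose mutual overlap exceeds $r^2/2$. By Hoeffding's inequality this recovers the classes except with probability at most $(KM)^2e^{-Nr^4/8}$.

### 2. The dual problem

**Definition 2.** For a real function $G$ of $S_k$, let $\nu_G(s)=\mathbb E_r[G\,\mathbf 1_{S=s}]$. Let $\mathcal V_k$ be the space of these signed measures. We write
$$\|\nu\|_1=\sum_s|\nu(s)|,\qquad\|\nu\|_{\rm odd}=\sum_{s>0}|\nu(s)-\nu(-s)|,\qquad\hat\nu(\theta)=\sum_s\nu(s)e^{is\theta}.$$

We use two descriptions of $\mathcal V_k$. First, $\nu_G=gP_r$, where $g(s)=\mathbb E_r[G\mid S=s]$. The function $g$ is a polynomial of degree at most $k$, since it is the symmetrization of a polynomial of that degree in the $\chi_a$. Second,
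$$\hat\nu_G=\varphi^{M-k}\,T,\qquad\varphi(\theta)=\cos\theta+ir\sin\theta,\qquad T(\theta)=\mathbb E_r[Ge^{i\theta S_k}].\tag{A4}$$
As $G$ varies, $T$ ranges over all real linear combinations of $e^{-ik\theta},e^{-i(k-2)\theta},\dots,e^{ik\theta}$.

For every real $y$, Fourier inversion gives
$$|\nu(s)|\le\frac{e^{sy}}\pi\int_{-\pi/2}^{\pi/2}|\hat\nu(x+iy)|\,dx.\tag{A5}$$

**Proposition 2.** *For every $f\in\mathcal F$ and every $G$,*
$$\mathbb E_rf\cdot\mathbb E_rG\le\|\nu_G\|_{\rm odd}+\sqrt{v_k(f)\,\mathbb E_rG^2}.\tag{A6}$$
*For $0<\Lambda\le\infty$, with the convention $\infty\cdot0=0$,*
$$\max_{f\in\mathcal F}\Big\{\mathbb E_rf-\Lambda\sqrt{v_k(f)}\Big\}=\min\big\{\|\nu_G\|_{\rm odd}:\ \mathbb E_rG=1,\ \operatorname{Var}_rG\le\Lambda^2\big\}.\tag{A7}$$
*Finally, if $\nu$ has total mass $1$ and $\sum_{s\le0}|\nu(s)|\le\frac\epsilon2\|\nu\|_1$, then $\|\nu\|_{\rm odd}\ge1-\epsilon$.*

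*Proof.* We have $\|\nu_G\|_{\rm odd}=\max_{f\in\mathcal F}\mathbb E_r[fG]$. Also, $\mathbb E_r[fG]-\mathbb E_rf\,\mathbb E_rG$ is the covariance of $G$ with $\mathbb E_r[f\mid\chi_1,\dots,\chi_k]$, which is itself a function of $S_k$. Cauchy–Schwarz gives (A6). Its equality case shows that the expression in braces on the left of (A7) is the infimum of $\mathbb E_r[fG]$ over the admissible $G$. So (A7) is the minimax theorem for finite $\Lambda$, and linear programming duality for $\Lambda=\infty$. The last claim follows from $\|\nu\|_{\rm odd}\ge\|\nu\|_1-2\sum_{s\le0}|\nu(s)|$ and $\|\nu\|_1\ge1$. ∎

## Appendix B: Potential theory approach

### 1. The equilibrium density

Let $1\le k<M$, $\ell=M-k$ and $\lambda=\ell/M$. Put $D(\theta)=\varphi(\theta)\varphi(-\theta)=1-b^2\sin^2\theta$. Since $\varphi(\theta)=b\cos(\theta-ih)$, we have, for $\theta=x+iy$,
$$|\varphi|^2=b^2\big(\cosh^2(h-y)-\sin^2x\big),\quad|\cos\theta|^2=\cosh^2y-\sin^2x,\quad|\sin\theta|^2=\sinh^2y+\sin^2x.\tag{B1}$$

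**Definition 3.** Define $x_*$ and $\omega$ by
$$\begin{aligned}&x_*=\frac\pi2,&&\omega(D)=1-\frac{\lambda r}D&&\text{if }\lambda\le r,\\ &x_*=\arcsin\frac{\sqrt{1-\lambda^2}}b,&&\omega(D)=\sqrt{\Big(1-\frac{r^2}D\Big)\Big(1-\frac{\lambda^2}D\Big)}&&\text{if }\lambda>r.\end{aligned}$$
Let $\varrho(x)=\frac M\pi\omega(D(x))$ on $[-x_*,x_*]$, and set
$$\Delta=\lambda r-\omega(1),\qquad U(\theta)=\int_{-x_*}^{x_*}\log|\sin(\theta-u)|\,\varrho(u)\,du,\qquad\Phi=U-U(0)+\ell\log|\varphi|.$$

**Proposition 3.**

*(i) The density $\varrho$ is even, nonnegative and nonincreasing in $|x|$. Its mass is $k$, and $x_*\varrho(0)\le k$.*

*(ii) $\Phi=0$ on $[-x_*,x_*]$, and $\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\Phi(x)}dx\le3x_*$.*

*(iii) For $y>0$ we have $0\le\partial_yU\le\pi\varrho(0)$. For $0\le t<h$,*
$$\Phi(x+it)\le\Phi(x)-M\big(\Delta t-t^2/2\big),\qquad\Phi(it)\ge-M\Delta t.$$

*(iv) If $\nu\in\mathcal V_k$ and $\hat\nu=\varphi^\ell T$, then $|T|\le\|\nu\|_1e^{U-U(0)}$ on $\mathbb C$. Equivalently, $|\hat\nu|\le\|\nu\|_1e^\Phi$.*

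*Proof.* On the closed upper half-plane, let $\Omega=D-\lambda r$ if $\lambda\le r$. Otherwise let $\Omega=b\cos\theta\,\sqrt{D-\lambda^2}$, where the branch is
$$\sqrt{D-\lambda^2}=\tfrac b2\,e^{-i\theta}\sqrt{1-e^{2i(\theta-x_*)}}\sqrt{1-e^{2i(\theta+x_*)}}$$
with principal roots on the right. This branch is positive on $(-x_*,x_*)$ and on the imaginary axis. It is a positive multiple of $-i$ on $(x_*,\pi/2]$ and on the line $x=\pi/2$. Since $b^2\cos^2\theta=D-r^2$, in both cases $\Omega/D=\omega(D)$ on $[-x_*,x_*]$ and on the imaginary axis.

Consider the $\pi$-periodic function
$$\mathcal C(\theta)=M\,\frac{\lambda b^2\sin\theta\cos\theta-i\,\Omega(\theta)}{D(\theta)}.\tag{B2}$$
Modulo $\pi$, the only zero of $D$ in the upper half-plane is the simple zero $\pi/2+ih$. There $\sin\theta=1/b$, $\cos\theta=-ir/b$ and $\Omega=-\lambda r$, so the numerator vanishes too. As $y\to\infty$, we have $b^2\sin\theta\cos\theta/D\to i$ and $\Omega/D\to1$, so $i\mathcal C\to k$.

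Thus $i\mathcal C$ is analytic in the unit disc of the variable $e^{2i\theta}$ and continuous up to the boundary. It equals $k$ at the centre, and its real part on the boundary is $\pi\varrho$, extended by zero. The Schwarz integral formula gives
$$\int\varrho=k,\qquad\mathcal C(\theta)=\int\cot(\theta-u)\,\varrho(u)\,du.$$
Hence $U(\theta)-U(0)=\operatorname{Re}\int_0^\theta\mathcal C$. Using $\varphi'/\varphi=(ir-b^2\sin\theta\cos\theta)/D$, we obtain
$$\Phi(\theta)=-M\operatorname{Im}\int_0^\theta\frac{\lambda r-\Omega}D\qquad(0\le y<h).\tag{B3}$$

(i) The function $\omega$ is nonnegative and increasing on the relevant range, and $D(x)$ decreases in $|x|$. In both cases $x_*\omega(1)\le\frac\pi2(1-\lambda^2)\le\pi k/M$, which is the last claim.

(ii) The integrand in (B3) is real on $[-x_*,x_*]$, so $\Phi=0$ there. This settles the case $\lambda\le r$. If $\lambda>r$ and $x_*<x\le\pi/2$, then
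$$\Phi'(x)=-\frac{Mb^2\cos x}{D}\sqrt{\sin^2x-\sin^2x_*}\le-Mb^2\cos x\,(\sin x-\sin x_*).$$
Since $\Phi$ is even on the real line, $\Phi(x)\le-\frac12Mb^2(2|x|/\pi-\sin x_*)_+^2$. The normalized integral is therefore at most $\sin x_*+\sqrt{\pi/(2Mb^2)}$. This is at most $3x_*$, because $Mb^2\sin^2x_*=M(1-\lambda^2)\ge1$.

(iii) The derivative $\partial_yU=\operatorname{Re}(i\mathcal C)$ is a Poisson average of $\pi\varrho$. It therefore lies between $0$ and $\pi\varrho(0)=M(\lambda r-\Delta)$. By (B1), for $0\le y<h$,
$$\partial_y\log|\varphi|\le-\tanh(h-y)\le-(r-y).$$
So $\partial_y\Phi\le-M(\Delta-y)$, which gives the first inequality. On the imaginary axis $D\ge1$, so the integrand in (B3) is $\lambda r/D-\omega(D)\le\Delta$. This gives the second.

(iv) The function $\log|T|-U+U(0)$ is $\pi$-periodic, subharmonic off the support of $\varrho$, and bounded above as $|y|\to\infty$. In the variable $e^{2i\theta}$ it therefore extends subharmonically to $0$ and $\infty$. On the support it equals $\log|\hat\nu|\le\log\|\nu\|_1$, by (ii). The maximum principle concludes the proof. ∎

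### 2. The threshold at finite dataset size

**Proposition 4.** *Let $0<\delta\le1/2$, $\delta^{-2}\le k<M$ and $k\le2Mr^2$. Let $\varepsilon$ be as in (5).*

*(a) If $k\le(1-\delta)\kappa(r)M$, every $\nu\in\mathcal V_k$ satisfies $\sum_{s\le0}|\nu(s)|\le\frac\varepsilon2\|\nu\|_1$.*

*(b) If $k\ge(1+\delta)\kappa(r)M$, some $\nu\in\mathcal V_k$ of total mass $1$ satisfies $\|\nu-P_0\|_1\le\varepsilon$.*

*Proof.* We first estimate $\Delta$. It equals $2\lambda r-1$ for $\lambda\le r$ and $\lambda r-b\sqrt{1-\lambda^2}$ for $\lambda>r$. It is continuous and increasing in $\lambda$, and it vanishes at $\lambda=1-\kappa(r)$. Note that $r^2/2\le\kappa(r)\le\min(r^2,1/2)$.

Wherever $|\Delta|\le1/2$ and $1-\lambda\le\frac32r^2$, the slope of $\Delta$ is at least $1/(2r)$. Indeed, for $\lambda>r$ the slope is $\sqrt{(1-\Delta^2)/(1-\lambda^2)}$. For $\lambda\le r$ it is $2r$, and $2r^2\ge1+\Delta\ge1/2$.

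Put $t=\delta r/4$. It follows that $\Delta\ge t$ in case (a) and $\Delta\le-t$ in case (b). Moreover $\sin x_*\le\sqrt{1-\lambda^2}/b\le2r/b$. Treating $r\le1/2$ and $r>1/2$ separately gives $x_*\le4r$. Hence
$$x_*/t\le16\sqrt k,\qquad Mt^2/2\ge\delta^2k/64.\tag{B4}$$

(a) Apply (A5) with $y=t$, together with Proposition 3(ii)–(iv), and sum over $s\le0$:
$$\sum_{s\le0}|\nu(s)|\le\frac{3x_*}{1-e^{-2t}}\,e^{-Mt^2/2}\|\nu\|_1\le48\sqrt k\,e^{-\delta^2k/64}\|\nu\|_1.$$

(b) We interpolate $\cos^M\theta/\varphi^\ell$ at nodes distributed according to $\varrho$.

*The nodes.* Let $z_0=0$, and define $z_1,\dots,z_k$ by $\int_{-x_*}^{z_j}\varrho=j-\frac14$. These $k+1$ points are distinct modulo $\pi$. Let $\Pi(\theta)=\prod_{j=1}^k\sin(\theta-z_j)$.

The counting function of $z_1,\dots,z_k$ differs from the distribution function of $\varrho$ by at most $1$. Integration by parts then bounds $\big|\log|\Pi(\theta)|-U(\theta)\big|$ by the total variation of $u\mapsto\log|\sin(\theta-u)|$ on $[-x_*,x_*]$. For $y>0$ this function has at most three monotone pieces. By (B1), its exponential is $1$-Lipschitz and at least $y$. Therefore
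$$\big|\log|\Pi(x+iy)|-U(x+iy)\big|\le3\log(1+2x_*/y).\tag{B5}$$
Take $y=1/(\pi\varrho(0))$ and use $|\Pi(x)|\le|\Pi(x+iy)|$. Parts (i) and (iii) of Proposition 3 give, for real $x$,
$$|\varphi(x)^\ell\,\Pi(x)|\le e\,(1+2\pi k)^3e^{\Phi(x)}.\tag{B6}$$

*The contour.* Let $R(v)=\cos^Mv/(\varphi(v)^\ell\,\Pi(v))$, and consider the line $v=x+it$. By (B1) and $t\le h/2$, both $|\cos v|$ and $|\cos v/\varphi(v)|$ are largest at $x=0$.

The potential $U(x+it)$ is smallest at $x=0$. To see this, write $\varrho$ as a mixture of indicators of centred intervals. The kernel $u\mapsto\log|\sin(u+it)|$ is even, $\pi$-periodic and increasing on $[0,\pi/2]$. Its integral over an interval of given length at most $\pi$ is thus least when the interval is centred.

Using (B4), (B5), $\Phi(it)\ge Mt^2$ and $\cosh t\le e^{t^2/2}$, we get
$$\max_{\operatorname{Im}v=t}|R(v)|\le(1+32\sqrt k)^3\,e^{-U(0)}e^{-Mt^2/2}.\tag{B7}$$
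Here and in (B6) the constant $U(0)$ must be treated consistently. We do so by replacing $\Pi$ with $e^{-U(0)}\Pi$ in (B6), in the definition of $R$, and in all that follows. With this normalization (B6) holds as written, and (B7) holds without the factor $e^{-U(0)}$.

*The interpolant.* Fix a real $x$ that is not a node. The function $v\mapsto R(v)/(\sin v\,\sin(v-x))$ is $\pi$-periodic and tends to $0$ as $\operatorname{Im}v\to-\infty$. Below the line $\operatorname{Im}v=t$, its poles are simple and lie among $x,z_0,\dots,z_k$, modulo $\pi$. The residue theorem gives constants $a_j$, independent of $x$, such that
$$\frac{R(x)}{\sin x}-\sum_{j=0}^k\frac{a_j}{\sin(x-z_j)}=-\frac1{2\pi i}\int_{-\pi/2+it}^{\pi/2+it}\frac{R(v)\,dv}{\sin v\,\sin(v-x)}.$$
By Cauchy–Schwarz and $\int_{-\pi/2}^{\pi/2}|\sin(u+it)|^{-2}du=2\pi/\sinh2t$, the right side has modulus at most $\max|R|/(2t)$.

Let $T(x)=\Pi(x)\sin x\sum_ja_j/\sin(x-z_j)$. It is a combination of products of $k$ sines, so $\hat\nu=\varphi^\ell T$ defines a measure $\nu$ in the complex span of $\mathcal V_k$. Multiplying the last display by $\varphi^\ell\Pi$ and using (B6) and (B7), we obtain
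$$\Big|\frac{\cos^Mx-\hat\nu(x)}{\sin x}\Big|\le\frac{Ck^{9/2}}t\,e^{\Phi(x)}e^{-Mt^2/2}.\tag{B8}$$
In particular $\hat\nu(0)=1$.

*The $\ell^1$ bound.* Let $Z(s)=\sum_{s'\le s}(\nu-P_0)(s')$. Then $(1-e^{2ix})\hat Z(x)=\hat\nu(x)-\cos^Mx$. By (A5) with $y=0$, (B8), Proposition 3(ii) and (B4),
$$\max_s|Z(s)|\le Ck^5e^{-\delta^2k/64}.$$
Replace $\nu$ by its real part. This lies in $\mathcal V_k$, has mass $1$ and obeys the same bound on partial sums.

Now $\nu-P_0=(g(s)-b^{-M}e^{-hs})P_r$ with $\deg g\le k$. The bracket has a nonvanishing derivative of order $k+1$, so by Rolle's theorem it has at most $k+1$ real zeros. The range of $s$ thus splits into at most $k+2$ intervals on which $\nu-P_0$ has constant sign. Hence $\|\nu-P_0\|_1\le2(k+2)\max|Z|\le\varepsilon$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that (5) holds for all $0<r<1$, $1\le k\le M$ and $0<\delta\le1/2$. Moreover, (6) holds for every learner with $\bar m>m^*(M,k,r)$.*

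*Proof.* We may assume $\delta^2k\ge1$, since otherwise $\varepsilon\ge1$. In particular $k\ge4$.

If $k\le(1-\delta)\kappa M$, Proposition 4(a) applies. Proposition 2 with $\Lambda=\infty$ then gives $m^*\ge1-\varepsilon$.

Suppose that $k\ge(1+\delta)\kappa M$. A learner may ignore examples, so $m^*$ is nondecreasing in $M$. We may therefore take $M=\lfloor k/((1+\delta)\kappa)\rfloor$. Since $k/((1+\delta)\kappa)\ge\max\{4k/3,\ 2k/(3r^2)\}$, this value satisfies $M>k$ and $k\le2Mr^2$. The measure $P_0$ is symmetric, so Proposition 4(b) and (A7) give $m^*\le\|\nu\|_{\rm odd}\le\|\nu-P_0\|_1\le\varepsilon$.

For (6), let $G$ attain the minimum in (A7) with $\Lambda=\infty$. By (A6) and (A1), $\mathcal I_k\ge N(\bar m-m^*)^2/(2\mathbb E_rG^2)$. ∎

### 3. The threshold in the large dataset limit

**Theorem 2.** *Fix $0<\delta<1$. Consider any sequence of parameters satisfying (7), with $1\le k\le M$, and let $\Theta$ be as in (8).*

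*(a) If $Mr^2\ge(1+\delta)\Theta$, there are site rules with $\bar m\to1$ and $\mathcal I_k\to0$.*

*(b) If $Mr^2\le(1-\delta)\Theta$, every sequence of learners with $\liminf\bar m>0$ has $\mathcal I_k\ge N^{\delta/3}$ eventually.*

*Proof.* Put $\gamma=Mr^2$ and $\tau=k/M$, so that $\kappa(r)M\sim\gamma/2$. By passing to subsequences, we may assume that $\tau\to\tau_0\in[0,1]$. In (b), $\gamma\le2\log N$ because $L\le1$. If $\tau_0>0$, then $\gamma=o(k)$, so the hypothesis of (a) forces $\Theta=2L(\tau)\log N$ eventually. Constants below may depend on $\delta$ and $\tau_0$.

**Step 1: the case $\tau_0=0$.** Here $L(\tau)\sim1/\log(1/\tau)$. Expand $f(S)$ in the orthonormal basis of products of the variables $(\chi_a-r)/b$. Let $W_l$ be the squared norm of its component of degree $l$. By symmetry,
$$v_k(f)=\sum_{l=1}^k\frac{\binom kl}{\binom Ml}W_l,\qquad\Big(\frac\tau e\Big)^l\le\frac{\binom kl}{\binom Ml}\le\tau^l.\tag{B9}$$

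For (a), let $j=\lfloor\gamma/(2+\delta)\rfloor$. Theorem 1 gives a site rule with $\bar m\to1$ and $W_1=\dots=W_j=0$. If $\Theta=2k$, then $j\ge k$ and $\mathcal I_k=0$. Otherwise (A2), (B9) and $\sum_{l\ge1}W_l\le1-\bar m^2$ give
$$\mathcal I_k\le N\tau^{j+1}\le N^{1-(2+2\delta)/(2+\delta)+o(1)}\to0.$$

For (b), let $j=\lceil(1+\delta/2)\gamma/2\rceil$. Eventually $j\le(1-\delta/2)\Theta/2\le k$. Proposition 4(b), with $j$ and $\delta/4$ in place of $k$ and $\delta$, gives a polynomial $g$ of degree at most $j$ with
$$\mathbb E_rg=1,\qquad\mathbb E_r|g|\le2,\qquad\sup_{f\in\mathcal F}|\mathbb E_r[fg]|\to0.$$
We use a standard consequence of hypercontractivity [16, Ch. 10]: a polynomial of degree at most $j$ in independent signs, each taking both values with probability at least $1/4$, satisfies $\|g\|_{L^2}\le C^j\|g\|_{L^1}$ with $C$ absolute. By Cauchy–Schwarz, the response of any learner obeys
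$$\bar m-o(1)\le|\operatorname{Cov}_r(f,g)|\le2C^j(W_1+\dots+W_j)^{1/2}.$$
Then (A1) and (B9) give $\mathcal I_k\ge cN\big(\tau/(eC^2)\big)^j\ge N^{\delta/2-o(1)}$.

**Step 2: preliminaries for $0<\tau_0<1$.** We rescale $\theta=rz$ and now write $z=x+iy$. Let $\varphi_c(\theta)=e^{-ir\theta}\varphi(\theta)$. Taylor expansion gives, locally uniformly in $z$,
$$\log|\varphi_c(rz)|=\tfrac{r^2}2\big(y^2-x^2+o(1)\big).\tag{B10}$$
For bounded $y$ and small $r$, (B1) and Hoeffding's lemma give
$$|\varphi_c(rz)|\le e^{r^2(y^2/2-x^2/6)}\qquad\text{for }|x|\le\pi/(2r).\tag{B11}$$

Let $V=\sqrt{1-\tau_0^2}$ and $w_0=\frac12\operatorname{arcosh}(1/\tau_0)$. Then $\tanh w_0=(1-\tau_0)/V=V/(1+\tau_0)$. For a parameter $\Gamma>0$, put
$$B=\frac{\Gamma^2w_0}{2V}=\frac{\Gamma^2}{4L(\tau_0)}.$$
In elliptic coordinates $z=\frac\Gamma V\sin(u+iw)$ with $w\ge0$, define
$$H(z)=\frac{\Gamma^2}{2V}\Big(w+\frac12\cos2u\,\sinh2w\Big),\qquad Q(z)=B+\frac{1+\tau_0}2y^2-\frac{1-\tau_0}2x^2.$$
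The function $H$ is continuous, even in $y$ and nonpositive on the real axis. It vanishes on the segment $w=0$ and is harmonic elsewhere. For $y\ge0$ it equals $\operatorname{Im}\int_0^z\sqrt{\Gamma^2-V^2\zeta^2}\,d\zeta$.

Substituting $x=\frac\Gamma V\sin u\cosh w$ and $y=\frac\Gamma V\cos u\sinh w$ shows that $Q=H$ at $w=w_0$, and that
$$\partial_w(Q-H)=\frac{\Gamma^2}V\sinh(w-w_0)\Big(\cos^2u\,\frac{\cosh w}{\sinh w_0}+\sin^2u\,\frac{\sinh w}{\cosh w_0}\Big).$$
Consequently
$$H\le Q\ \text{ on }\mathbb C,\qquad H=Q\ \text{ on the ellipse }w=w_0.\tag{B12}$$

**Step 3: part (a) for $0<\tau_0<1$.** Take $\Gamma^2=1/(1+\delta/2)$ and $\Lambda=e^{B\gamma}$. Let $G$ be admissible in (A7), let $\nu=\nu_G$, and put
$$F(z)=\frac{e^{-i\gamma z}\,\hat\nu(rz)}{\|\nu\|_1}=\frac{\varphi_c(rz)^\ell\;\mathbb E_r\big[Ge^{irz(S_k-kr)}\big]}{\|\nu\|_1}.$$
By Cauchy–Schwarz and Hoeffding's lemma, the expectation has modulus at most $2\Lambda e^{kr^2y^2}$. Since $\|\nu\|_1\ge1$, (B10) gives $\gamma^{-1}\log|F|\le Q+o(1)$, locally uniformly in $z$ and uniformly in $G$. Also $|F|\le1$ on the real axis. By (B12) and the maximum principle on $\{0<w<w_0\}$, we have $\gamma^{-1}\log|F|\le H+o(1)$ inside the ellipse.

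Let $\Gamma_1=(1+\Gamma)/2<1$. The derivative $\partial_yH=\operatorname{Re}\sqrt{\Gamma^2-V^2z^2}$ is continuous for $y\ge0$ and at most $\Gamma$ on the real axis. So, for a small fixed $t>0$, we have $H\le\Gamma_1t$ on the part of the line $y=t$ inside the ellipse. On the rest of that line $Q\le\Gamma_1t$, because $Q$ decreases in $|x|$ and agrees with $H$ at the crossing points.

Apply (A5) on the line $\operatorname{Im}\theta=rt$, using (B11) for large $|x|$:
$$\frac{\sum_{s\le0}|\nu(s)|}{\|\nu\|_1}\le\frac{r\,e^{-\gamma t}}{\pi(1-e^{-2rt})}\int_{|x|\le\pi/(2r)}|F(x+it)|\,dx\le e^{-\gamma((1-\Gamma_1)t-o(1))}\to0.$$
Proposition 2 gives $f\in\mathcal F$ with $\mathbb E_rf-\Lambda\sqrt{v_k(f)}\to1$. Hence $\mathbb E_rf\to1$ and, eventually, $v_k(f)\le\Lambda^{-2}$.

The site rule built from $(1-1/\gamma)f$ has $\bar m\to1$. By (A2) it has $\mathcal I_k\le N\gamma e^{-2B\gamma}$. This tends to zero, because the hypothesis gives $\log N\le\big(\frac{1+\delta/2}{1+\delta}+o(1)\big)\,2B\gamma$.

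**Step 4: part (b) for $0<\tau_0<1$.** Take $\Gamma^2=1+\delta/2$. We construct a function $G_0$ of $S_k$ with
$$\mathbb E_rG_0\to1,\qquad\|\nu_{G_0}\|_{\rm odd}\to0,\qquad\mathbb E_rG_0^2\le e^{\gamma(2B+o(1))}.\tag{B13}$$
The hypothesis gives $2B\gamma\le(1-\delta/2+o(1))\log N$. So (B13), (A6) and (A1) yield $\mathcal I_k\ge N^{\delta/2-o(1)}$.

*Construction.* Choose $M'\equiv M\pmod2$ with $M'/M\to V$, and put
$$r'=Mr/M',\qquad j=\lceil\Gamma^2\gamma/(2V)\rceil,\qquad\ell'=M'-j.$$
In this step, primes refer to the parameters $(M',j,r')$ in place of $(M,k,r)$. Since $j/(\kappa(r')M')\to\Gamma^2\in(1,3/2)$, Proposition 4(b) applies to them. It gives $\hat\nu'=(\varphi')^{\ell'}T$, where $T$ has real coefficients and $T(0)=1$, such that $\|\nu'-P_0'\|_1\le\varepsilon'\le e^{-c\gamma}$.

Let $d$ be an even integer within distance $1$ of $\ell'(r'-r)$. Define real measures $\psi$ and $\nu$ by
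$$\hat\psi=e^{id\theta}\varphi^{\ell'-\ell}\,T,\qquad\hat\nu=\varphi^\ell\,\hat\psi.$$
Here $(\ell'-\ell)/M\to V-1+\tau_0>0$. The frequencies of $\hat\psi$ have the parity of $k$ and modulus at most $|d|+M'-\ell$. This is eventually at most $k$, since $d=O(Mr)$. Hence $\nu=\nu_G$, where $G(s)=\psi(s)/\mathbb P_r(S_k=s)$ and $\mathbb E_rG=1$.

*The size of $G$.* By (B2), $\frac r\gamma\,\mathcal C'(rz)\to Vz-i\sqrt{\Gamma^2-V^2z^2}$, locally uniformly for $y\ge0$. Since $U'$ is even in $y$, Proposition 3(iv) gives, locally uniformly on $\mathbb C$,
$$\gamma^{-1}\log|T(rz)|\le H(z)+\tfrac V2(x^2-y^2)+o(1).$$
We also have $d+(\ell'-\ell)r=kr+O(1+\gamma r)$. With (B10) and (B12), this yields
$$\gamma^{-1}\log\big|e^{-ikr^2z}\hat\psi(rz)\big|\le H+\tfrac{1-\tau_0}2(x^2-y^2)+o(1)\le B+\tau_0y^2+o(1).$$

Large $|x|$ contribute negligibly to (A5). Indeed, the support of $\varrho'$ has length $O(r)$, so for bounded $y$ we have $U'(rz)-U'(ir)\le j\log(C(1+|x|))$. This growth is dominated by the Gaussian decay of $\varphi_c^{\ell'-\ell}$ in (B11). Writing $s=kr+MrX$, we conclude that, uniformly in $s$ and in bounded $y$,
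$$|\psi(s)|\le r\exp\big\{\gamma\big(B+\tau_0y^2+Xy+o(1)\big)\big\}.\tag{B14}$$
The same argument bounds $\nu(s)$ at $s=Mr+MrX$, with $y^2$ in place of $\tau_0y^2$. Taking $y=-\operatorname{sign}X$ shows that $|\psi|$ and $|\nu|$ both give mass $O(e^{-\gamma})$ to the region $|X|>B+3$.

Let $G_0$ equal $G$ on the window $|X|\le B+3$ and vanish elsewhere. Then $\mathbb E_rG_0\to1$ and $\|\nu_{G_0}-\nu\|_1\to0$. On the window, (B14) with $y=-X/(2\tau_0)$ and Stirling's formula give
$$\psi(s)^2\le r^2e^{\gamma(2B-X^2/(2\tau_0)+o(1))},\qquad\mathbb P_r(S_k=s)\ge r\,e^{-\gamma(X^2/(2\tau_0)+o(1))}.$$
The window contains $O(Mr)$ points. Summing the ratios gives the third claim of (B13).

*The symmetry of $\nu$.* It remains to show that $\|\nu\|_{\rm odd}\to0$. For real $\theta$ we have $\hat\nu=\hat\nu'\cdot e^{id\theta}(\varphi/\varphi')^{\ell'}$. The last factor has modulus at most $1$, since $r\le r'$. By the choice of $d$, its argument is $O(|\theta|+M|\theta|^3)$. Hence, for $|\theta|\le\pi/2$,
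$$|\operatorname{Im}\hat\nu(\theta)|\le|\hat\nu'(\theta)-\cos^{M'}\theta|+C\,|\cos\theta|^{M'}\big(|\theta|+M|\theta|^3\big).$$
The second term has $L^2$ norm $O(M^{-3/4})$. The first is at most $\varepsilon'$, and its integral is $O(r)$ by Proposition 3(ii) and (iv). Its $L^2$ norm is therefore $O(\sqrt{\varepsilon'r})$.

The transform of $\nu(s)-\nu(-s)$ is $2i\operatorname{Im}\hat\nu$. Parseval's identity and Cauchy–Schwarz on the range $|s|\le(B+4)Mr$ give
$$\|\nu\|_{\rm odd}\le C\sqrt{Mr}\,\big(\sqrt{\varepsilon'r}+M^{-3/4}\big)+O(e^{-\gamma})\to0.$$
This proves (B13).

**Step 5: the case $\tau_0=1$.** For (a), use the majority vote. Each site is wrong with probability at most $e^{-\gamma/2}$. The quantity $\mathcal I_k$ is at most the entropy of $\boldsymbol\sigma$ given $\boldsymbol\xi$, so $\mathcal I_k\le N(1+\gamma/2)e^{-\gamma/2}\to0$.

For (b), note that $\mathcal I_k$ is nondecreasing in $k$ and that $L$ is continuous at $1$. Replace $k$ by $\lfloor\tau_1M\rfloor$, with $\tau_1<1$ so close to $1$ that the hypothesis of (b) holds with $0.9\,\delta$ in place of $\delta$. Step 4 then gives $\mathcal I_k\ge N^{0.45\delta-o(1)}$. ∎
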